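# System Identification from Partial Samples with Few Shocks: Linear, Cubic and Quadratic Regimes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stationary Gaussian vector autoregressive (VAR) process of dimension $n$ is observed for $T$ steps, each entry being seen independently with probability $\rho$. Known guarantees for a dense transition matrix require $T$ of order at least $n/\rho^2$. We determine how far this can be reduced when the innovation covariance has rank at most $r$. We assume a well-conditioned state covariance and a total power spectrum whose peak is within a constant factor of its average. For $r\ge3$ and noiseless samples, the minimax mean squared operator norm error is $\min\{1,T_\star/T\}$ up to powers of $\log(nT)$, where $T_\star=n/\rho+\min\{r/\rho^3,n/\rho^2\}$. The lower bound rests on a system with $r$ shocks whose samples imitate nearly $r/\rho$ white noises. The upper bound is attained by a polynomial-time estimator that does not know $r$ and needs no incoherence assumption.**

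***Index Terms*—system identification, missing data, singular autoregressions, minimax lower bounds, Hankel matrices**

## I. Introduction

Large dynamical systems are often driven by a few sources of randomness. Macroeconomic models have more variables than shocks, and a sensor network may monitor a field that is excited at a handful of points. In the VAR model

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\qquad x_t\in\mathbf R^n, \tag{1}$$

this means that $Q_w$ has rank $r\ll n$. The dynamics can still spread the shocks over all $n$ directions, so neither $A$ nor the state covariance need be sparse or of low rank.

Rao, Kipnis, Javidi, Eldar and Goldsmith [1] estimate $A$, with $Q_w$ unknown, when each entry of $x_t$ is seen with probability $\rho$. Their squared error scales as $n/(\rho^2T)$, because a given pair of entries is seen with probability $\rho^2$. We ask how much of this quadratic price must be paid by a system with $r$ shocks.

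### A. Contribution

We consider stationary systems with a well-conditioned state covariance and bounded peak power, as defined in Section II. For $r\ge3$ and noiseless or weakly noisy samples, we show that the minimax squared error for $A$, and for the covariances at lags zero and one, is $\min\{1,T_\star/T\}$ up to logarithmic factors. Here

$$T_\star=\frac n\rho+\frac m{\rho^2},\qquad m=\min\Big\{n,\frac r\rho\Big\}. \tag{2}$$

There are three regimes.

| Sampling probability | Order of $T_\star$ |
|---|---|
| $\rho\ge\sqrt{r/n}$ | $n/\rho$ |
| $r/n\le\rho\le\sqrt{r/n}$ | $r/\rho^3$ |
| $\rho\le r/n$ | $n/\rho^2$ |

In the first regime about $n^2$ scalar measurements suffice, as with complete data. In the second, the required horizon grows with the cube of $1/\rho$. The scaling of [1] is optimal in the third. The covariance estimator of [1] pays the quadratic price on every system in the class, so a different estimator is needed to attain (2).

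Our class consists of stable systems and does not impose the condition $\|A\|<1$ of [1]. Under that additional condition the upper bound is unchanged, and we prove the matching lower bound for $T\ge nT_\star$.

### B. Related Work

The estimators of [1], [2] rescale the empirical moments of the zero-filled data, as Loh and Wainwright [3] do for regression. Lower bounds for subsampled VAR processes were given by Rao et al. [4] and by Dalle and De Castro [5], who establish the $1/(\rho\sqrt T)$ scaling for sparse matrices. The lower bound in [5] vanishes when $Q_w$ is singular and the samples are noiseless. Jalali and Willett [6] assume a positive definite $Q_w$. Ruwanpathirana, Tyagi and Wang [7] treat convex constraints on $A$ with isotropic innovations. To our knowledge, the dependence of the minimax rate on the number of shocks has not been determined before.

Autoregressions with singular innovations are a standard model for dynamic factors [8]. For independent samples with missing entries, low-dimensional structure in the covariance is exploited in [9], [10]. Our state covariance has no such structure, and low rank appears only in long windows of the trajectory.

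Our estimator combines several existing ideas. Low-rank matrices of windows are used for imputation by Chen and Chi [11], under incoherence conditions, and by Agarwal, Alomar and Shah [12], under a spatio-temporal factor model. Correcting a guess with fresh samples is familiar from matrix completion [13], [14]. Our last step uses augmented inverse probability weighting [15] and, as in [4], two independent views of the data. Our lower bound uses the decoupling method for random submatrices [16].

Section II defines the problem, and Section III gives the estimator and the results. Section IV contains the proofs, and Section V two examples.

## II. Problem Description

Let $x_t$ be the stationary solution of (1), where $A$ has spectral radius below one. Both $A$ and $Q_w$ are unknown. For $t=1,\dots,T$ we observe $P_t$ and

$$z_t=P_tu_t,\qquad u_t=x_t+v_t .$$

The matrices $P_t$ are diagonal with iid Bernoulli($\rho$) entries, and $v_t\overset{\text{iid}}\sim\mathcal N(0,Q_v)$. The sequences $w$, $v$ and $P$ are independent. The probability $\rho\in(0,1]$ and the matrix $Q_v$ are known. Write $\Sigma^k=\mathbb E[x_tx_{t+k}^\intercal]$, so that $\Sigma^1=\Sigma^0A^\intercal$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\circ$ is the entrywise product.

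Let $\zeta$ be a centered stationary process with continuous spectral density $f_\zeta$, normalized by $\mathbb E[\zeta_s\zeta_t^\intercal]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(s-t)\omega}f_\zeta(\omega)\,d\omega$. Its *peak power* is $D(\zeta)=\max_\omega\operatorname{tr}f_\zeta(\omega)$. For complex coefficients $c_t$,

$$\mathbb E\Big\|\sum_tc_t\zeta_t\Big\|^2\le D(\zeta)\sum_t|c_t|^2. \tag{3}$$

Also $D(B\zeta)\le\|B\|^2D(\zeta)$, and stacking $L$ time shifts of $\zeta$ multiplies $D$ by $L$.

For $1\le r\le n$ and $\kappa\ge1$, the class $\mathcal C(n,r,\kappa)$ consists of the systems with

$$\operatorname{rank}Q_w\le r,\qquad \kappa^{-1}I\preceq\Sigma^0\preceq\kappa I,\qquad D(x)\le\kappa n. \tag{4}$$

We treat $\kappa$ as a constant. Since $\operatorname{tr}f_x$ has average $\operatorname{tr}\Sigma^0$, the last condition says that no frequency carries much more than its share of the power.

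**Remark 1.** *Peak power replaces the stability margin of [1]. If $\|A\|<1$, then $D(x)\le n\|Q_w\|/(1-\|A\|)^2$. A fixed margin, however, would exclude $r\ll n$. Indeed, $\Sigma^0-A^k\Sigma^0(A^k)^\intercal$ has rank at most $kr$, so (4) forces $\|A^k\|\ge1/\kappa$ for all $k<n/r$.*

For $\Theta\in\{A,\Sigma^0,\Sigma^1\}$, the minimax risk is

$$\mathcal R(\Theta)=\inf_{\hat\Theta}\ \sup_{\mathcal C(n,r,\kappa)}\mathbb E\|\hat\Theta-\Theta\|^2 .$$

## III. Algorithm and Results

### A. Estimation Algorithm

The estimator first builds a guess for $U=[u_1,\dots,u_T]$. It then reweights only the residual of this guess, which reduces the sampling noise.

Fix $\delta\in(0,1/4]$ and set

$$\lambda=\log(nT/\delta),\qquad L=\lceil\rho^{-2}\rceil,\qquad J=\lceil\log_2n\rceil,\qquad M=\sqrt{C_0\lambda}.$$

The constant $C_0\ge1$, and $C_1$ below, are sufficiently large and depend only on $\kappa$. If $T<2L$, output zero. Otherwise let $N=T-L+1$. For an $n\times T$ matrix $G$, let $H(G)$ be the $nL\times N$ block Hankel matrix whose $t$-th column stacks columns $t,\dots,t+L-1$ of $G$.

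1) **Splitting.** Define $q$ by $1-(1-q)^{2J+4}=\rho$, so that $\rho/(2J+4)\le q\le\rho$. For each observed entry, draw $2J+4$ Bernoulli($q$) variables conditioned on not all being zero. For each unobserved entry, set them all to zero. This gives $2J+4$ independent masks with iid Bernoulli($q$) entries. For a guess $G$ and a mask $\pi$, we can compute
$$Y(G)=G+q^{-1}\pi\circ(U-G). \tag{5}$$
Each use of (5) below takes a new mask.

2) **Imputation.** Start from $G_0=0$. For $j=0,\dots,J$, set $b_j=2^{J-j}M^2T$ and $\theta_j=(C_1\lambda b_j/q)^{1/2}$, and do the following.

   (a) Let $\Pi_j$ project onto the left singular vectors of $H(Y(G_j))$ whose singular values exceed $\theta_j$.

   (b) Form $\Pi_jH(Y(0))$ and clip its entries to $[-M,M]$. For $t=1,L+1,2L+1,\dots$ not exceeding $N$, and finally for $t=N$, write its $t$-th column into columns $t,\dots,t+L-1$ of $G_{j+1}$.

3) **Estimation.** Apply (5) twice to $G_{J+1}$, obtaining matrices with columns $y_t$ and $y_t'$. For $k=0,1$, output
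$$\hat\Sigma^k=\frac1{T-1}\sum_{t=1}^{T-1}y_t(y'_{t+k})^\intercal-Q_v\mathbf 1(k=0),\qquad \hat A^\intercal=\hat\Sigma^{0\dagger}\hat\Sigma^1. \tag{6}$$

The running time is polynomial in $n$ and $T$, and $r$ is not an input.

### B. Key Results

Let $\bar u_t=(u_t,\dots,u_{t+L-1})\in\mathbf R^{nL}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its covariance. The error of (6) is controlled by

$$\Psi=\frac n\rho+L+\sum_i\min\{\mu_i,1/\rho\}.$$

**Theorem 1.** *There is a constant $C=C(\kappa)$ such that the following holds for every system in $\mathcal C(n,r,\kappa)$ and every $Q_v\preceq\kappa I$. If $T\ge C\lambda^9\Psi$, then with probability at least $1-\delta$,*

$$\max\big\{\|\hat\Sigma^0-\Sigma^0\|^2,\ \|\hat\Sigma^1-\Sigma^1\|^2,\ \|\hat A-A\|^2\big\}\le C\lambda^9\,\frac\Psi T .$$

*Moreover,*

$$\Psi\le C\Big(\frac n\rho+\frac{\min\{n,\ r/\rho+\operatorname{tr}Q_v\}}{\rho^2}\Big). \tag{7}$$

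The cubic term arises because a window of length $\rho^{-2}$ has up to $n+r/\rho^2$ degrees of freedom, and each costs $1/\rho$ time steps. The next theorem shows that no estimator avoids it.

**Theorem 2.** *Let $3\le r\le n$, $\kappa\ge9$ and $\Lambda=\log(nT)$. There is an absolute constant $c>0$ such that, for every $\rho$, $T$, $Q_v$ and $\Theta\in\{A,\Sigma^0,\Sigma^1\}$,*

$$\mathcal R(\Theta)\ge c\min\Big\{1,\ \frac n{\rho T}+\frac{m}{\Lambda^4\rho^2T}\Big\}.$$

*Over the subclass with $\|A\|<1$, the same bound holds with $1/n$ in place of $1$.*

**Corollary 1.** *Let $3\le r\le n$, $\kappa\ge9$ and $Q_v\preceq\rho I$. For $\Theta\in\{A,\Sigma^0,\Sigma^1\}$,*

$$c\,\Lambda^{-4}\min\{1,T_\star/T\}\le\mathcal R(\Theta)\le C(\kappa)\,\Lambda^9\min\{1,T_\star/T\}.$$

*If $T\ge nT_\star$, this also holds over the subclass with $\|A\|<1$.*

For comparison, the lag-one estimator of [1] is $\tilde\Sigma^1=\frac1{\rho^2(T-1)}\sum_{t<T}z_tz_{t+1}^\intercal$.

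**Proposition 1.** *For $T\ge2$ and every system in $\mathcal C(n,r,\kappa)$,*

$$\mathbb E\|\tilde\Sigma^1-\Sigma^1\|^2\ge\frac{(1-\rho^2)(n-1)}{\kappa^2\rho^2(T-1)}.$$

## IV. Proofs

We use three inequalities from [17, Theorems 4.1.1, 5.1.1 and 6.1.1]. For a random $d_1\times d_2$ matrix $Z$, put $\nu(Z)=\max\{\|\mathbb EZZ^\intercal\|,\|\mathbb EZ^\intercal Z\|\}$. If $Z$ is a sum of independent centered matrices of norm at most $B$, then

$$\mathbb P(\|Z\|\ge\epsilon)\le(d_1+d_2)\exp\Big(-\frac{\epsilon^2}{2\nu(Z)+2B\epsilon/3}\Big). \tag{8}$$

If $Z$ has centered jointly Gaussian entries, (8) holds with $B=0$. If $Z$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, then

$$\mathbb E\|Z\|\le2\|\mathbb EZ\|+B\log d. \tag{9}$$

### A. Proof of Theorem 1

Here $\lesssim$ hides constants that depend only on $\kappa$. The constant $C$ of the theorem is chosen last. Call an event *likely* if its probability, conditional on what has already been fixed, is at least $1-e^{-10\lambda}$. We use at most $20nT$ likely events, so the total failure probability is below $\delta$. All dimensions are at most $e^\lambda$, so (8) makes the following bound likely:

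$$\|Z\|^2\lesssim\lambda\,\nu(Z)+\lambda^2B^2. \tag{10}$$

We first need a bound for complete data.

**Lemma 1.** *Let $\zeta$ be a centered stationary Gaussian process with $\|\mathbb E\zeta_t\zeta_t^\intercal\|\le a$ and $D(\zeta)\le D$. Let $Z=[\zeta_1,\dots,\zeta_K]$ have both dimensions at most $e^\lambda$. Each of the following is likely:*

$$\|Z\|^2\lesssim\lambda(aK+D),\qquad \|ZZ^\intercal-\mathbb EZZ^\intercal\|\lesssim\lambda\big(\sqrt{aDK}+D\big).$$

*Proof.* We have $\|\mathbb EZZ^\intercal\|\le aK$, and $\|\mathbb EZ^\intercal Z\|\le D$ by (3). The first bound follows from (10).

Write $[X]=(\mathbb E\|X\|^{10\lambda})^{1/(10\lambda)}$. Integrating (8) gives $[X]\lesssim\sqrt{\lambda\nu(X)}$ for centered Gaussian $X$. Let $Z'$ be an independent copy of $Z$. The pair $((Z+Z')/\sqrt2,(Z-Z')/\sqrt2)$ has the same law as $(Z,Z')$. Together with Jensen's inequality, this gives

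$$[ZZ^\intercal-\mathbb EZZ^\intercal]\le[ZZ^\intercal-Z'Z'^\intercal]\le2[ZZ'^\intercal].$$

Condition on $Z'$, and put $W=ZZ'^\intercal$ and $\phi(\omega)=\sum_t\zeta_t'e^{it\omega}$. Then $W$ is Gaussian, $\|\mathbb EW^\intercal W\|\le D\|Z'\|^2$, and

$$\mathbb EWW^\intercal=\sum_{s,t}\langle\zeta'_s,\zeta'_t\rangle\,\mathbb E\zeta_s\zeta_t^\intercal=\frac1{2\pi}\int\|\phi(\omega)\|^2f_\zeta(\omega)\,d\omega\preceq a\max_\omega\|\phi(\omega)\|^2\,I .$$

Bernstein's inequality for trigonometric polynomials gives $\max\|d\phi/d\omega\|\le K\max\|\phi\|$. Hence $\max\|\phi\|$ is at most twice the maximum over $8K$ equally spaced points. At each point, the real and imaginary parts of $\phi$ are Gaussian, and $\mathbb E\|\phi\|^2\le DK$ by (3). Since $(8K)^{1/(10\lambda)}\lesssim1$, we get $[\max\|\phi\|]\lesssim\sqrt{\lambda DK}$. Therefore

$$[W]\lesssim\sqrt\lambda\,\big(\sqrt D\,[Z']+\sqrt a\,[\max\|\phi\|]\big)\lesssim\lambda\big(\sqrt{aDK}+D\big).$$

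Markov's inequality completes the proof. ∎

**Step 1: Properties of the trajectory.** We have $1/q\lesssim\lambda/\rho$. The assumption on $T$ therefore gives $T\ge2L$, $T\ge n/\rho$ and $qT\ge\lambda$. The covariance of $u_t$ is at most $2\kappa I$, and $D(u)\le2\kappa n$. Hence $D(\bar u)\lesssim n/\rho^2$.

Apply (10) to each entry of $U$, and Lemma 1 to $u_t$ and to $(u_t,u_{t+1})$. On likely events, for $k=0,1$,

$$\max_{i,t}|U_{it}|\le M,\qquad\|U\|^2\lesssim\lambda T, \tag{11}$$

$$\Big\|\frac1{T-1}\sum_{t<T}u_tu_{t+k}^\intercal-\Sigma^k-Q_v\mathbf 1(k=0)\Big\|^2\lesssim\frac{\lambda^2n}T. \tag{12}$$

Let $d$ be the number of eigenvalues $\mu_i$ above $1/\rho$. Then $d\le\rho\Psi$. Write $H(U)=S+S_\perp$, where $S$ is the projection of $H(U)$ onto the corresponding $d$ eigenvectors. The columns of $S_\perp$ have a covariance of norm at most $1/\rho$ and trace at most $\Psi$. By Lemma 1 and (10), on likely events,

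$$\|S_\perp\|^2\lesssim\lambda\Big(\frac T\rho+\frac n{\rho^2}\Big)\lesssim\frac{\lambda T}\rho,\qquad\max_t\|S_\perp e_t\|^2\lesssim\lambda\Psi. \tag{13}$$

Let $\xi_t\in\mathbf R^d$ be the top $d$ principal components of $\bar u_t$, scaled to unit variance, and let $\Xi=[\xi_1,\dots,\xi_N]$. The map $\bar u_t\mapsto\xi_t$ has norm at most $\sqrt\rho$, so $D(\xi)\lesssim n/\rho\le\Psi$. By Lemma 1 and (10), on likely events, $\Xi\Xi^\intercal\succeq(N/2)I$ and $\max_t\|\xi_t\|^2\lesssim\lambda d$.

Put $c_t=\Xi^\intercal(\Xi\Xi^\intercal)^{-1}\xi_t$, so that $\Xi c_t=\Xi e_t$. Since $S$ is a fixed matrix times $\Xi$,

$$Se_t=Sc_t,\qquad\|c_t\|^2\lesssim\lambda d/T\qquad(1\le t\le N). \tag{14}$$

If $d=0$, take $c_t=0$. From now on, fix a trajectory satisfying (11)–(14). Only the masks remain random.

**Step 2: The imputation error contracts.** Let $\operatorname{err}(G)=\max_t\|H(U-G)e_t\|^2$. Then $\operatorname{err}(G_0)\le nLM^2\le b_0$. We show that $\operatorname{err}(G_j)\le b_j$ implies, on likely events,

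$$\operatorname{err}(G_{j+1})\lesssim\lambda^4\,\frac\Psi T\,b_j. \tag{15}$$

Put $R=U-G_j$, whose entries are bounded by $2M$. Then $Y(G_j)=U+E$ with $E=\eta\circ R$. The variables $\eta_{it}=\pi_{it}/q-1$ are independent and centered, with $|\eta_{it}|\le1/q$ and $\mathbb E\eta_{it}^2\le1/q$. In the sum

$$H(E)=\sum_{i,t}\eta_{it}R_{it}H(e_ie_t^\intercal),$$

each $H(e_ie_t^\intercal)$ is a zero-one matrix with at most one nonzero entry in every row and column. Thus the summands have norm at most $2M/q$. The matrices $\mathbb EH(E)H(E)^\intercal$ and $\mathbb EH(E)^\intercal H(E)$ are diagonal, with entries at most $4M^2T/q$ and $b_j/q$ respectively.

Since $b_j\ge M^2T$ and $qT\ge\lambda$, (10) gives $\|H(E)\|^2\lesssim\lambda b_j/q$. Adding (13) and taking $C_1$ large enough, we obtain

$$\|H(Y(G_j))-S\|\le\theta_j .$$

As $S$ has rank at most $d$, Weyl's inequality and the definition of $\Pi_j$ give

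$$\operatorname{rank}\Pi_j\le d,\qquad\|(I-\Pi_j)S\|\le2\theta_j. \tag{16}$$

Now condition on $\Pi_j$. Let $\bar\eta_t$ collect the variables $\eta$ of the next mask in the window starting at $t$. Before clipping, the error in this window is

$$\Pi_j(\bar\eta_t\circ\bar u_t)-(I-\Pi_j)Sc_t-(I-\Pi_j)S_\perp e_t .$$

The first term is a sum of independent centered vectors of norm at most $M/q$, with $\nu\le M^2\operatorname{tr}(\Pi_j)/q\le M^2d/q$. By (10), its squared norm is

$$\lesssim\lambda M^2d/q+\lambda^2M^2/q^2\lesssim M^2(\lambda^2\Psi+\lambda^4L).$$

By (14) and (16), the second term has squared norm $\lesssim\theta_j^2\lambda d/T\lesssim\lambda^3\Psi b_j/T$. By (13), the third has squared norm $\lesssim\lambda\Psi$. Since $1\le M^2\le b_j/T$ and $L\le\Psi$, all three are $\lesssim\lambda^4\Psi b_j/T$.

Clipping cannot increase the error, by (11). Every interval of length $L$ meets at most three of the windows used to build $G_{j+1}$. This proves (15).

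For large $C$, (15) gives $\operatorname{err}(G_{j+1})\le b_j/2$, so the induction continues. At $j=J$ it gives $\operatorname{err}(G_{J+1})\lesssim\lambda^5\Psi$. Covering the time axis by at most $2T/L$ windows yields

$$\|U-G_{J+1}\|_F^2\lesssim\lambda^5\rho^2T\Psi. \tag{17}$$

**Step 3: The covariances.** Condition on $G_{J+1}$ and put $R=U-G_{J+1}$. Write $y_t=u_t+\varepsilon_t$ and $y'_t=u_t+\varepsilon'_t$. The vectors $\varepsilon_t,\varepsilon_t'$ are all independent and centered. In view of (12), it suffices to bound

$$\sum_t\varepsilon_tu_{t+k}^\intercal,\qquad\sum_tu_t(\varepsilon'_{t+k})^\intercal,\qquad\sum_t\varepsilon_t(\varepsilon'_{t+k})^\intercal .$$

The first sum equals $\sum_{i,t}\eta_{it}R_{it}e_iu_{t+k}^\intercal$. By (11), it has

$$\nu\le\frac{4nM^2}q\max\{M^2T,\|U\|^2\}\lesssim\lambda^3T\Psi,\qquad B^2\le\frac{4nM^4}{q^2}\lesssim\lambda^4\Psi^2 .$$

By (10), its squared norm is likely $\lesssim\lambda^4T\Psi$. The second sum is handled in the same way.

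For the third sum, let $\beta^2$ be a sufficiently large constant times $\lambda^5\Psi$. Then $\mathbb E\|\varepsilon_t\|^2\le4nM^2/q\le\beta^2$. By (10) with $B=2M/q$, the event $\|\varepsilon_t\|\le\beta$ is likely. The same holds for $\varepsilon_t'$.

Replace each of these vectors by zero if its norm exceeds $\beta$, and let $Z_t$ be the resulting summands. They are independent and have norm at most $\beta^2$. By Cauchy–Schwarz, each truncated vector has mean of norm at most $\beta e^{-5\lambda}$. Hence $\sum_t\|\mathbb EZ_t\|\le\beta^2$. Moreover, by (17),

$$\Big\|\sum_t\mathbb EZ_tZ_t^\intercal\Big\|\le\sum_t\mathbb E\|\varepsilon'_{t+k}\|^2\,\|\mathbb E\varepsilon_t\varepsilon_t^\intercal\|\le\frac{4M^2\|R\|_F^2}{q^2}\lesssim\lambda^8T\Psi .$$

The same bound holds for $Z_t^\intercal Z_t$, and centering only decreases these second moments. By (10), on likely events the third sum has squared norm $\lesssim\lambda^9T\Psi+\lambda^{12}\Psi^2\lesssim\lambda^9T\Psi$. Therefore $\|\hat\Sigma^k-\Sigma^k\|^2\lesssim\lambda^9\Psi/T$ for $k=0,1$.

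**Step 4: The transition matrix and the bound (7).** From $A\Sigma^0A^\intercal\preceq\Sigma^0$ we get $\|A\|\le\kappa$. For large $C$ we have $\|\hat\Sigma^0-\Sigma^0\|\le1/(2\kappa)$, so $\hat\Sigma^0$ has an inverse of norm at most $2\kappa$. The bound for $\hat A$ follows from

$$\hat A^\intercal-A^\intercal=(\hat\Sigma^0)^{-1}\big[(\hat\Sigma^1-\Sigma^1)-(\hat\Sigma^0-\Sigma^0)A^\intercal\big].$$

The vector $(x_t,\dots,x_{t+L-1})$ is a linear function of $x_t,w_t,\dots,w_{t+L-2}$. Its covariance thus has rank at most $d_0=n+r(L-1)\le n+r/\rho^2$. By Weyl's inequality, $\sum_{i>d_0}\mu_i\le L\operatorname{tr}Q_v$. Hence

$$\sum_i\min\{\mu_i,1/\rho\}\le\frac n\rho+\frac r{\rho^3}+L\operatorname{tr}Q_v .$$

The same sum is also at most $\sum_i\mu_i\le2\kappa nL$. Since $L\le2/\rho^2$, (7) follows. ∎

### B. Proof of Theorem 2

All constants in this subsection are absolute. We may assume $Q_v=0$, because an estimator can add the observation noise itself.

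Set $\sigma=\sqrt{1-1/n}$. A *delay line* of width $a$ and length $\ell\le n$ is the process

$$h_t=(g_t,\sigma g_{t-1},\dots,\sigma^{\ell-1}g_{t-\ell+1})\in\mathbf R^{a\ell},\qquad g_t\overset{\text{iid}}\sim\mathcal N(0,I_a).$$

It is a VAR process with $a$ shocks and a nilpotent transition matrix of norm at most $\sigma$. Its covariance is diagonal with entries in $[1/e,1]$. Each coordinate is a white noise, so $D(h)\le a\ell$.

In these coordinates the same shock may be observed twice, which creates exact relations among the samples. The next lemma removes such relations by a rotation.

**Lemma 2.** *There are constants $c_1>0$ and $C_2\ge3$ with the following property. Let $p=a\ell\le n$. Suppose that either $\ell=1$, or both $\rho\ell\Lambda\le c_1$ and $p\ge C_2\Lambda^3$. Then there is an orthogonal matrix $O$ such that, with probability at least $7/8$ over the mask, the observed entries of $Oh_1,\dots,Oh_T$ have covariance at least $I/4$.*

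On this event, the samples are distributed as samples of $p$ independent white noises of variance $1/4$, plus an independent Gaussian vector. The dimension $p$ can be nearly $a/\rho$.

*Proof.* For $\ell=1$, take $O=I$. Otherwise, let $\Gamma$ be the covariance of $(Oh_1,\dots,Oh_T)\in\mathbf R^{pT}$. Each entry of $(h_1,\dots,h_T)$ is one scalar shock times a weight at most one, and each shock appears at most $\ell$ times. Hence, for every $O$,

$$\|\Gamma\|\le\ell,\qquad1/e\le\Gamma_{ii}\le1,\qquad\|\Gamma e_i\|^2\le\|\Gamma\|\,\Gamma_{ii}\le\ell .$$

Let $W$ be the off-diagonal part of $\Gamma$. Then $\|W\|\le\ell$ and $\|We_i\|^2\le\ell$.

The nonzero entries of $W$ have the form $o_i^\intercal B_ko_j$, where $o_i^\intercal$ are the rows of $O$, $B_k=\mathbb Eh_0h_k^\intercal$, $|k|<\ell$, and either $i\ne j$ or $k\ne0$. Here $\|B_k\|\le1$, and $\operatorname{tr}B_k=0$ for $k\neq0$.

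Take $O$ Haar distributed. If $i=j$, the entry is a centered 2-Lipschitz function of a uniform unit vector. If $i\ne j$, then given $o_i$ it is a centered 1-Lipschitz function of a uniform unit vector in $o_i^\perp$. In both cases, concentration on the sphere [18, Theorem 5.1.4] bounds the probability that its absolute value exceeds $\epsilon$ by $2e^{-cp\epsilon^2}$. There are at most $2n^3$ triples $(i,j,k)$, so we can fix an $O$ with

$$\max_{i,j}W_{ij}^2\lesssim\Lambda/p .$$

Let $\Delta$ be the diagonal mask on $\mathbf R^{pT}$, and let $\Delta'$ be an independent copy. If $\Pi$ projects onto a uniformly random set of coordinates, then $W=4\,\mathbb E[\Pi W(I-\Pi)]$. Given $\Pi$, the matrices $\Delta\Pi W(I-\Pi)\Delta$ and $\Pi\Delta W\Delta'(I-\Pi)$ have the same law. Thus

$$\mathbb E\|\Delta W\Delta\|\le4\,\mathbb E\|\Delta W\Delta'\| .$$

Apply (9) to $\sum_i\Delta_{ii}(\Delta'We_i)(\Delta'We_i)^\intercal$ given $\Delta'$, then to $\sum_j\Delta'_{jj}(We_j)(We_j)^\intercal$, and then to $\sum_j\Delta'_{jj}\operatorname{diag}_i(W_{ji}^2)$. Since $\log(pT)\le\Lambda$, this gives

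$$\begin{aligned}
\mathbb E\|\Delta W\Delta'\|^2&\le2\rho\,\mathbb E\|W\Delta'\|^2+\Lambda\,\mathbb E\max_i\|\Delta'We_i\|^2,\\
\mathbb E\|W\Delta'\|^2&\le2\rho\ell^2+\Lambda\ell,\\
\mathbb E\max_i\|\Delta'We_i\|^2&\le2\rho\ell+\Lambda\max_{i,j}W_{ij}^2 .
\end{aligned}$$

Therefore

$$\big(\mathbb E\|\Delta W\Delta\|\big)^2\lesssim\rho^2\ell^2+\rho\ell\Lambda+\Lambda^3/p .$$

For small $c_1$ and large $C_2$, Markov's inequality gives $\|\Delta W\Delta\|\le1/10$ with probability at least $7/8$. The claim follows because $1/e-1/10>1/4$. ∎

We use Assouad's lemma [19] in the following form. Suppose that laws are indexed by $\alpha\in\{\pm\tau\}^p$, and that any two whose indices differ in one sign are within total variation distance $1/2$. Then every estimator satisfies $\max_\alpha\mathbb E\|\hat\alpha-\alpha\|^2\ge p\tau^2/4$.

We construct two families of the form $x_t=(I+V_\alpha)x_t^0$, with $V_\alpha^2=0$ and $\|V_\alpha\|=\|\alpha\|\le1/2$. In each, the base system $x^0$ has a nilpotent transition matrix, at most $r$ shocks, covariance between $I/4$ and $I$, and $D(x^0)\le n$. Both $I+V_\alpha$ and its inverse $I-V_\alpha$ have norm at most $3/2$. Hence all these systems lie in $\mathcal C(n,r,9)$. Below, $s_t$ is a standard scalar Gaussian white noise, independent of the delay lines.

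**The term $n/(\rho T)$.** Let $h$ be a delay line of width one and length $n-1$, with transition matrix $F$. Put $p=n-2$, $\bar\alpha=(0,\alpha)$, and

$$x_t=(s_t+\bar\alpha^\intercal h_t,\ h_t),\qquad A=\begin{bmatrix}0&\bar\alpha^\intercal F\\0&F\end{bmatrix}.$$

The first row of $A$, and the first columns of $\Sigma^0$ and $\Sigma^1$, each contain all entries of $\alpha$, multiplied by known factors that are at least $1/e$. So an estimator of $\Theta$ yields one of $\alpha$ with $\|\hat\alpha-\alpha\|\le e\|\hat\Theta-\Theta\|$.

Reveal all of $h$ to the estimator. What remains is a Gaussian regression with $\rho T$ expected observations. Flipping one sign of $\alpha$ gives Kullback–Leibler (KL) divergence at most $2\rho T\tau^2$. Take $\tau^2=\frac14\min\{1/p,1/(\rho T)\}$. Pinsker's inequality and Assouad's lemma give

$$\mathcal R(\Theta)\gtrsim\min\{1,n/(\rho T)\}. \tag{18}$$

**The term $m/(\rho^2T)$.** Put $a=r-2$ and

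$$\ell_0=\big\lfloor\min\{(n-2)/a,\ c_1/(\rho\Lambda)\}\big\rfloor .$$

Take $\ell=\ell_0$ if $a\ell_0\ge C_2\Lambda^3$, and $\ell=1$ otherwise. Lemma 2 applies, and $p=a\ell\le n-2$. Since $\max\{a,a\ell_0\}\gtrsim m/\Lambda$, in both cases $p\gtrsim m/\Lambda^4$.

Let $Oh_t$ be the process from Lemma 2, and now let $F$ be its transition matrix. Let $h'$ be an independent delay line of width one and length $n-2-p$, omitted if this length is zero. Define

$$x_t=\big(s_t,\ \tfrac12s_{t-1},\ Oh_t+\tfrac12\alpha s_{t-1},\ h'_t\big).$$

This system has at most $1+a+1=r$ shocks. On the first three blocks, its transition matrix is

$$\begin{bmatrix}0&0&0\\ 1/2&0&0\\ \alpha/2&-F\alpha&F\end{bmatrix}. \tag{19}$$

The first column of $A$ contains $\alpha/2$, the second column of $\Sigma^0$ contains $\alpha/4$, and the first row of $\Sigma^1$ contains $\alpha^\intercal/2$. Again it suffices to bound the risk of estimating $\alpha$.

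Consider a comparison experiment with the same mask and the independent vectors

$$(s_t,\ \alpha s_t+\gamma_t),\qquad\gamma_t\sim\mathcal N(0,I_p),\qquad t=0,\dots,T.$$

It reveals $s_t$ whenever the first entry of $x_t$ or the second entry of $x_{t+1}$ is observed. It reveals an entry of $\alpha s_t+\gamma_t$ whenever the corresponding entry in the third block of $x_{t+1}$ is observed.

Suppose that the mask satisfies the conclusion of Lemma 2, with observed covariance $\Gamma_{\rm obs}\succeq I/4$. Then the actual data can be simulated from the comparison data without knowing $\alpha$. Halve the revealed entries of $\alpha s_t+\gamma_t$, add an independent $\mathcal N(0,\Gamma_{\rm obs}-I/4)$ vector, and simulate $h'$. Consequently, total variation distances in the actual experiment exceed those in the comparison experiment by at most $1/8$.

Each comparison vector has covariance

$$K_\alpha=\begin{bmatrix}1&\alpha^\intercal\\\alpha&I+\alpha\alpha^\intercal\end{bmatrix}.$$

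This matrix and its principal submatrices have spectra in $[4/9,9/4]$. For two covariances $K,K'$ with such spectra, the Gaussian KL divergence is $\frac12\sum_i(\chi_i-1-\log\chi_i)\lesssim\|K-K'\|_F^2$, where $\chi_i$ are the eigenvalues of $K'^{-1/2}KK'^{-1/2}$.

If $\alpha$ and $\alpha'$ differ in one sign, then $K_\alpha-K_{\alpha'}$ has zero diagonal and squared Frobenius norm at most $8\tau^2(1+\|\alpha\|^2)\le10\tau^2$. Any two distinct coordinates are both revealed with probability at most $2\rho^2$. Averaging over the mask and summing over time bounds the divergence by a constant times $\rho^2T\tau^2$.

Take $\tau^2=\min\{1/(4p),c_2/(\rho^2T)\}$ with $c_2$ small. Pinsker's inequality bounds the comparison distance by $3/8$, so the actual distance is at most $1/2$. Assouad's lemma gives

$$\mathcal R(\Theta)\gtrsim\min\Big\{1,\frac p{\rho^2T}\Big\}\gtrsim\min\Big\{1,\frac m{\Lambda^4\rho^2T}\Big\}.$$

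Together with (18), this proves the first claim.

**The subclass $\|A\|<1$.** In both families, impose in addition $\tau^2\le1/(4np)$, so that $\|\alpha\|^2\le1/(4n)$. This replaces $1$ by $1/n$ in the bounds. In the first family, $\|A\|^2\le\sigma^2(1+\|\alpha\|^2)<1$. In the second, Cauchy–Schwarz shows that (19) maps $(\zeta_1,\zeta_2,\zeta_3)$ to a vector of squared norm at most

$$\tfrac14\zeta_1^2+(\sigma^2+2\|\alpha\|^2)\big(\tfrac14\zeta_1^2+\zeta_2^2+\|\zeta_3\|^2\big).$$

Since $\sigma^2+2\|\alpha\|^2<1$ and the block of $h'$ has norm at most $\sigma$, we have $\|A\|<1$. ∎

### C. Proofs of Corollary 1 and Proposition 1

The lower bounds in Corollary 1 follow from Theorem 2. For the upper bound, (7) and $Q_v\preceq\rho I$ give $\Psi\lesssim T_\star$. Apply Theorem 1 with $\delta=1/(4T)$, and replace any estimate of norm above $2\kappa$ by zero. Every target has norm at most $\kappa$, so this never increases the error and caps it at $3\kappa$. The cap handles both the failure event and the case $T<C\lambda^9\Psi$. ∎

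For Proposition 1, fix $j\ne1$. The variables $(P_t)_{11}(P_{t+1})_{jj}$ are iid Bernoulli($\rho^2$). Hence

$$\operatorname{Var}(\tilde\Sigma^1_{1j}\mid U)=\frac{1-\rho^2}{\rho^2(T-1)^2}\sum_{t<T}u_{t,1}^2u_{t+1,j}^2 .$$

The Gaussian fourth moment formula gives $\mathbb E[u_{t,1}^2u_{t+1,j}^2]\ge\kappa^{-2}$. Sum over $j\neq1$, and bound the operator norm below by the norm of the first row. ∎

## V. Examples

### A. A Delay Line in an Unknown Basis

Let $h$ be a delay line of width one and length $n$. Let $x_t=Bh_t$, where $B$ is unknown and $\|B\|,\|B^{-1}\|\le2$. The transition matrix has rank $n-1$ and is in general dense. The system lies in $\mathcal C(n,1,11)$.

Take $Q_v=0$ and $\rho=n^{-1/2}$. By Theorem 1, a horizon of $n^{3/2}$ times a power of $\log n$ gives any fixed accuracy for $A$, $\Sigma^0$ and $\Sigma^1$. By Proposition 1, the covariance estimator of [1] needs a horizon of order $n^2$ to have bounded mean squared error.

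### B. Joint System and State Identification

The imputation step also estimates the states. Under the assumptions of Theorem 1 with $Q_v=0$, (7) and (17) give, with probability at least $1-\delta$,

$$\frac1{nT}\sum_{t=1}^T\|G_{J+1}e_t-x_t\|^2\lesssim\lambda^5\Big(\rho+\frac r{\rho n}\Big).$$

When $\lambda^5r/n\ll\rho\ll\lambda^{-5}$, the trajectory is thus reconstructed with vanishing relative error from a vanishing fraction of its entries. This holds even though the dynamics are unknown and the state covariance is well conditioned.

## VI. Conclusion

For stationary systems with a well-conditioned state covariance, bounded peak power and at most $r\ge3$ shocks, identification from noiseless Bernoulli samples requires a horizon of $n/\rho+\min\{r/\rho^3,n/\rho^2\}$, up to logarithmic factors. The quadratic price of partial sampling is paid on only about $\min\{n,r/\rho\}$ dimensions, and a rotated delay line shows that it must be paid on that many.

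We have not optimized the logarithms or the dependence on $\kappa$. The exact rate remains open for $r\in\{1,2\}$, and for horizons $T<nT_\star$ under the constraint $\|A\|<1$.
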